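# Lower bounds for every pivot rule in the semi-infinite simplex algorithm

Claude

*Autonomous unpublished manuscript*

We give two limits on the extension of the simplex algorithm to semi-infinite linear programs on an interval. First, the algorithm of Anderson and Lewis need not converge to an optimal solution: in a problem with four variables it is forced through infinitely many non-degenerate extreme points towards a non-optimal limit. Secondly, no pivot rule makes its degenerate steps efficient. We consider all feasible methods which keep a working set of points active, and release a point only when its least-squares multiplier is non-positive. For arbitrarily large $n$ there are problems with $n$ variables and polynomial data of degree $O(n)$ on which every such method, started at a specified vertex, needs $2^{\Omega(n)}$ pivots to halve the optimality gap. For methods which move continuously, data of degree $D$ can force $\Omega(D^{n/4-O(1)})$ pivots with $n$ fixed. All the examples persist under sufficiently small perturbations of the data.

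*Key words*: Semi-infinite programs, simplex algorithm, pivot rules, degeneracy, gradient projection, lower bounds.

## 1. Introduction

The simplex algorithm is slow in the worst case for many particular pivot rules, as Klee and Minty [8] first showed. Much shorter pivot sequences are nevertheless always available. In a bounded non-degenerate linear program with $n$ variables and $m$ constraints, every vertex is joined to an optimal one by a monotone path of $m^{O(\log n)}$ edges (see Kalai and Kleitman [7] and, for the monotone form, [12, Theorem 3.10]). Kalai [6] has also given a randomized rule which takes subexponentially many pivots. In this paper we ask whether such guarantees survive when the constraints are indexed by an interval.

The problem is

$$\text{SIP:}\qquad \text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad z(x,s)=a(s)^{\mathrm T}x-b(s)\ge 0\ \text{ for all } s\in[0,1],$$

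where $x\in\mathbb R^n$ and the functions $a$ and $b$ are smooth. Anderson and Lewis [1] extended the simplex algorithm to SIP. At a non-degenerate extreme point their method drops or slides an active point, and at a degenerate one it takes gradient projection steps. They left global convergence open, and they identified degeneracy as the chief difficulty.

We show that global convergence fails even when all iterates are non-degenerate. Our main result concerns the degenerate steps. It is an exponential lower bound which holds for every choice of search direction, step length and pivot, provided that no point is released while its multiplier is positive. The constraint in our examples is a single polynomial inequality in $s$.

The closest earlier results that we know are those of Disser and Mosis [3] and of Bach, Disser, Huiberts and Mosis [2]. They prove exponential bounds, valid for all pivot rules, for the active-set method on a polytope. Their problems are non-convex: in [2] a convex function is maximized, and its curvature prevents short cuts. Our objective is linear and our feasible region is convex, so the straight line to the optimum is always a feasible descent path. The construction has to ensure that no multiplier ever leads the method to it.

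Section 2 defines the methods considered, and Section 3 gives the example of non-convergence. In Sections 4 and 5 we build a finite convex program on which these methods are confined to a curve with exponentially many turns. Section 6 converts it into a problem of the form SIP. The lower bounds are proved in Section 7, and Section 8 discusses their scope.

## 2. Working sets and pivots: Definitions

An *active point* of a feasible $x$ is a zero of $z(x,\cdot)$. All the active points that we meet lie in $(0,1)$ and have $z_{ss}>0$. Let $\hat A$ be the matrix with rows $a(s)^{\mathrm T}$ and $a'(s)^{\mathrm T}$, where $s$ runs through the active points. Then $x$ is extreme if $\hat A$ has rank $n$, and it is a *non-degenerate* extreme point exactly when $\hat A$ is invertible [1, Theorem 4 and Lemma 6]. We call $x$ a *vertex* if it has exactly $n$ active points and the corresponding vectors $a(s)$ are independent. Neighbourhoods of a problem refer to the $C^2$ norm for $a,b$ and the Euclidean norm for $c$.

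At a non-degenerate extreme point, each active point $s$ has a *drop direction* $g$. This is the vector which satisfies $a(s)^{\mathrm T}g=1$ and is annihilated by the other rows of $\hat A$. If some drop direction has $c^{\mathrm T}g<0$, the algorithm of [1, Section 6] follows one such direction as far as feasibility allows. It then restores extremality by purification, if necessary, and starts a new iteration. It slides an active point only when no drop direction is improving.

At a degenerate point, the algorithm of [1, Section 7] moves on the manifold on which the current active points, allowed to vary in position, remain active. When the cost is stationary on this manifold, it releases a point with a negative multiplier. We shall allow much more freedom than this.

Call a problem *separated* if there are disjoint closed intervals $J_1,\dots,J_m\subset(0,1)$ such that each feasible $x$ has at most one active point in each $J_j$ and none elsewhere, and $z_{ss}>0$ at every active point. If $J_j$ contains an active point $s$ of $x$, we say that the label $j$ is active and write $a_j(x)=a(s)$.

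A *state* is a pair $(x,W)$, where $x$ is feasible and the *working set* $W$ consists of labels active at $x$. Its *multipliers* are numbers $\mu_j$, $j\in W$, which minimize

$$\Big\|c-\sum_{j\in W}\mu_ja_j(x)\Big\|.$$

At a stationary point these are the Lagrange multipliers. A *run* is a sequence of states in which each transition $(x,W)\to(x',W')$ is of one of two kinds.

- In a *move*, $W'\supseteq W$. There is no other restriction on the new state.
- In a *pivot*, $x'=x$, and $W'$ is obtained by deleting from $W$ one or more labels with $\mu_j\le0$.

A run is *continuous* if, in every move, $x$ is joined to $x'$ by a feasible path along which $W$ remains active. A run *from a vertex* begins with all $n$ active labels in its working set.

A projected gradient step followed by restoration to the working manifold is a move, and so is a purification step. Thus the degenerate procedure of [1] generates a run, whichever negative multiplier it selects. The definition also permits release before stationarity, as in Rosen's method [9]. Finally, a path from vertex to vertex along edges, with non-increasing cost, is a continuous run. Here an edge is an arc on which $n-1$ labels are active.

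## 3. The non-degenerate case

The first example exhibits jamming, a phenomenon known for other feasible direction methods from the work of Wolfe [11].

Let $e_0,e_1,e_2,f$ be the unit vectors of $\mathbb R^4$, let $e=e_0+e_1+e_2$, and let $(s_0,s_1,s_2)=(\frac14,\frac12,\frac34)$. Subscripts are taken modulo 3. Let $a$ be the polynomial of degree at most 7 with

$$a(s_i)=e_i,\qquad a'(s_i)=f-2e_i+e_{i+1},\qquad a(0)=-e-f,\qquad a(1)=-e+f.$$

Put $b(s)=-\prod_i(s-s_i)^2$ and $c=e-f$.

**Theorem 1.** *Every problem in some neighbourhood of this one has a bounded feasible region and a two-dimensional family of starting points with the following property. The algorithm of* [1] *generates an infinite sequence of non-degenerate extreme points, each with exactly one improving drop direction, and this sequence converges to a non-optimal point.*

**Proof.** The five prescribed values of $a$ positively span $\mathbb R^4$, and they continue to do so after a small perturbation. This gives boundedness.

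The matrix formed from $a$ and $a'$ at $s_i$ and $s_{i+1}$ is invertible. Its drop directions for $s_i$ and $s_{i+1}$ are respectively

$$g=e_i-2e_{i+2}+2f,\qquad g'=e_{i+1}+3e_{i+2}-f.$$

Thus $c^{\mathrm T}g=-3$, $c^{\mathrm T}g'=5$, $a(s_{i+2})^{\mathrm T}g=-2$ and $\|g\|=3$. The vector $v=e+6f$ has $c^{\mathrm T}v=-3$ and $a(s_i)^{\mathrm T}v=1$ for all $i$.

By continuity we can choose small intervals $I_i$ about $s_i$, a number $\delta>0$ and a neighbourhood of the data so that the following statements hold whenever $\|x\|\le\delta$.

(a) The slack is positive outside the $I_i$. On $I_i$ it has $z_{ss}>0$, and it takes its minimum $m_i(x)$ at an interior point $t_i(x)$.

(b) The matrix formed at $t_i(x)$ and $t_{i+1}(x)$ is invertible. Its drop directions satisfy $c^{\mathrm T}g<0<c^{\mathrm T}g'$ and $\|g\|\le4$, and $a(s)^{\mathrm T}g\le-\frac32$ on $I_{i+2}$.

(c) $c^{\mathrm T}v<0$, and $a(s)^{\mathrm T}v>0$ on all three intervals.

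Consider a point satisfying

$$m_i(x)=m_{i+1}(x)=0,\qquad \omega:=m_{i+2}(x)>0,\qquad \|x\|+8\omega<\delta. \tag{1}$$

We have $\nabla m_i(x)=a(t_i(x))$. For the original data, the map $(m_0,m_1,m_2,f^{\mathrm T}x)$ therefore fixes $0$ and has the identity as its derivative there. So the points satisfying (1) include a non-empty two-dimensional manifold, and by the implicit function theorem this remains true for nearby data.

Such a point is a non-degenerate extreme point, and by (b) the algorithm must move to $x+\alpha g$ for some $\alpha$. Along this ray the derivative of the slack remains zero at $t_i(x)$ and $t_{i+1}(x)$. Hence, within the ball of radius $\delta$, we have $m_i=\alpha$ and $m_{i+1}=0$, while $m_{i+2}$ falls at rate at least $\frac32$. The step therefore ends with $m_{i+2}=0$ and $0<\alpha\le\frac23\omega$. Since

$$\|x+\alpha g\|+8\alpha\le\|x\|+12\alpha\le\|x\|+8\omega,$$

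the new point satisfies (1) with $i+1$ in place of $i$. It is extreme, so no purification takes place.

The step lengths are bounded by a geometric sequence, and the iterates converge to a feasible point of norm less than $\delta$. By (a) and (c), $v$ is a feasible descent direction there. □

## 4. A curve with many turns

We now begin the construction for the degenerate case. Fix $k\ge1$ and $d\ge5$ with $d\equiv1\pmod 4$. Let $T_j$ denote the Chebyshev polynomial of degree $j$, and put

$$T=T_d,\qquad G(t)=Mt^2+T_{d+1}(t).$$

Here $M$ is so large that $G+T$ and $G-T$ have positive second derivatives on $\mathbb R$. The congruence on $d$ gives

$$T(\cos\theta)=\cos d\theta,\qquad T(\sin\theta)=\sin d\theta,\qquad G(\cos\theta)+G(\sin\theta)=M. \tag{2}$$

Let $X\in\mathbb R^{4k+2}$ consist of variables $p_0,q_0$ and $p_i,q_i,u_i,v_i$ for $1\le i\le k$. We write $\tau=q_0$. The *residual of level* 0 is $r_0=1-p_0^2-q_0^2$. The four *residuals of level* $i\ge1$ are

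$$u_i\pm p_i-(G\pm T)(p_{i-1}),\qquad v_i\pm q_i-(G\pm T)(q_{i-1}).$$

All the residuals are concave, and we number them $r_0,\dots,r_{4k}$. On the half-space $p_0>0$ we can recover $X$ smoothly, level by level, from $(\tau,r_0,\dots,r_{4k})$. *All partial derivatives of functions of $X$ refer to these coordinates.*

Let $\Gamma$ be the arc on which every residual vanishes, $p_0>0$ and $|\tau|\le\frac12$. By (2), it is parametrized by $\theta\in[-\pi/6,\pi/6]$, with

$$\tau=\sin\theta,\qquad p_i=\cos d^i\theta,\qquad q_i=\sin d^i\theta,\qquad u_i+v_i=M.$$

Iterated Chebyshev polynomials are also used to force a winding path in Nesterov's non-convex Chebyshev–Rosenbrock function (see [4]). What we gain from the circle is the linear relation $u_i+v_i=M$. It lets us detect an increase in any residual through a bounded number of affine functions.

**Lemma 2.** *There is an affine function $\ell(X)$, vanishing on $\Gamma$, such that both $\rho=r_0+\ell$ and $\ell-p_0$ have positive partial derivatives with respect to every residual at every point of $\Gamma$.*

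**Proof.** Take $\ell=\sum_{i=1}^k\delta^i(u_i+v_i-M)$ with $\delta>0$. The function $u_i+v_i$ is half the sum of the residuals of level $i$, plus $G(p_{i-1})+G(q_{i-1})$. The latter term depends only on $\tau$ and on residuals of lower level. Uniformly on $\Gamma$ we therefore have $\partial\ell/\partial r_0=O(\delta)$, and

$$\partial\ell/\partial r_j=\tfrac12\delta^i+O(\delta^{i+1})$$

when $r_j$ has level $i\ge1$. Also $p_0=(1-\tau^2-r_0)^{1/2}$, so $\partial(-p_0)/\partial r_0\ge\frac12$ on $\Gamma$, and $p_0$ depends on no other residual. Any sufficiently small $\delta$ will do. □

A *switch* is a pair $(i,\varphi)$ with $0\le i\le k$ and $\varphi\in\mathbb R$. We associate with it the linear functions

$$S=q_i\cos\varphi-p_i\sin\varphi,\qquad C=p_i\cos\varphi+q_i\sin\varphi.$$

On $\Gamma$ these equal $\sin(d^i\theta-\varphi)$ and $\cos(d^i\theta-\varphi)$. Fix a finite family of switches, indexed by $l$, such that

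$$\text{no two } S_l \text{ have a common zero on }\Gamma,\text{ and no } S_l \text{ vanishes at an end of }\Gamma. \tag{3}$$

Put $R=126$ and $h(t)=t^4+t^2$.

**Lemma 3.** *For each switch there are functions*

$$P^\pm(X)=\sum_{j=1}^R\alpha_j^\pm\,h(\lambda_j(X)),$$

*with $\alpha_j^\pm>0$ and $\lambda_j$ affine, whose difference $\sigma=P^+-P^-$ agrees with $S$ on $\Gamma$. At each zero of $S$ on $\Gamma$,*

$$C\,\frac{\partial\sigma}{\partial\tau}>0\qquad\text{and}\qquad C\,\frac{\partial\sigma}{\partial r_j}>0\quad(0\le j\le4k). \tag{4}$$

**Proof.** Let $\sigma=S+K\rho\,C$. This agrees with $S$ on $\Gamma$, where $\rho=0$. At a zero of $S$ on $\Gamma$ we have $C=\pm1$, and hence

$$C\,\frac{\partial\sigma}{\partial\tau}=\frac{d^i}{\cos\theta},\qquad C\,\frac{\partial\sigma}{\partial r_j}=C\,\frac{\partial S}{\partial r_j}+K\,\frac{\partial\rho}{\partial r_j}.$$

By Lemma 2, (4) holds for large $K$.

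Now $\sigma$ is a cubic polynomial in the five affine functions $S,C,p_0,q_0,\ell$. The polynomials of degree at most 4 in five variables form a space of dimension $R$, which is spanned by the fourth powers of affine functions. Since $12\lambda^4=h(2\lambda)-4h(\lambda)$, this space has a basis of functions $h(\lambda_j)$. Expand $\sigma$ in this basis, and write each coefficient as a difference of two positive numbers. □

Condition (4) is the key to the construction. It says that, as seen by a switch, increasing any residual has the same effect as advancing along $\Gamma$.

## 5. A finite convex program

For each switch we introduce $2R+1$ new variables $y,w_j^+,w_j^-$ and two *blocks* of $R+1$ constraints:

$$B^\pm:\qquad w_j^\pm-\alpha_j^\pm h(\lambda_j(X))\ge0\quad(1\le j\le R),\qquad y-\sum_{j=1}^Rw_j^\pm\ge0.$$

We attach the subscript $l$ when the switch must be named. The sum of the constraint functions in $B^\pm$ is $Y^\pm=y-P^\pm(X)$, and so

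$$Y^--Y^+=\sigma. \tag{5}$$

Consider the program

$$\begin{aligned}
\text{CP:}\quad&\text{minimize}&&-N\tau+N'(\ell-p_0)+\sum_ly_l\\
&\text{subject to}&&r_j\ge0\quad(0\le j\le4k),\qquad B_l^+\text{ and }B_l^-\ \text{ for all } l,\\
&&&-\tfrac12\le\tau\le\tfrac12,\qquad p_0\ge0,\qquad \sum_i(u_i+v_i)+\sum_ly_l\le U.
\end{aligned}$$

The vector $x\in\mathbb R^n$ has $L\tau$ as its first coordinate, where $L$ is a scale factor, and the remaining variables as its other coordinates. We write the constraints as $g_j(x)\ge0$, $1\le j\le m$. Ignoring an additive constant, we write the objective as $c^{\mathrm T}x$.

The feasible set is convex. It is also compact, because $u_i-|p_i|$ and $v_i-|q_i|$ are bounded below, the variables $w$ are non-negative, and each $y$ dominates its own variables $w$.

Above each $X\in\Gamma$ lies the point with $w_j^\pm=\alpha_j^\pm h(\lambda_j(X))$ and $y=\max(P^+,P^-)$ for every switch. We call it the *standard point*. Choose $U$ so large that the last constraint is strict at all standard points, and that some point satisfies every constraint strictly.

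For a vector of signs $e=(e_l)$, put

$$F_e(X)=-N\tau+N'(\ell-p_0)+\sum_lP_l^{e_l}(X).$$

The objective equals $F_e+\sum_lY_l^{e_l}$ for every $e$. By Lemma 2 we can choose first $N'$ and then $N$ so that, on $\Gamma$ and for all $e$ and $j$,

$$\frac{\partial F_e}{\partial r_j}>0,\qquad -\tfrac32N\le\frac{\partial F_e}{\partial\tau}\le-\tfrac12N. \tag{6}$$

Call a set $W$ of constraints *locked* if it contains every residual constraint and at least one whole block of each switch. Let $\mathcal F_W$ be the set of feasible points at which all of $W$ is active. If $W$ is locked and $x\in\mathcal F_W$, then $X\in\Gamma$ and $y_l=\max(P_l^+,P_l^-)$. In particular, the last two constraints of CP are inactive. By (5), we also have

$$\pm S_l(X)\ge0\quad\text{whenever } B_l^\pm\subseteq W. \tag{7}$$

Multipliers for CP are defined as in Section 2, with $\nabla g_j$ in place of $a_j$.

**Lemma 4.** *Let $L$ be sufficiently large. If $W$ is locked and $x\in\mathcal F_W$, then the gradients of the constraints in $W$ are independent, and the members of $W$ with positive multipliers form a locked set.*

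**Proof.** For fixed $X$, the $2R+2$ constraint functions of a switch are affine in its $2R+1$ variables. Their linear parts satisfy just one relation, which comes from (5) and involves all of them. Consequently,

$(*)$ the gradients of $\tau$, of the residuals, and of any $2R+1$ constraints from each switch are together independent.

Choose signs $e_l$ with $B_l^{e_l}\subseteq W$. If both blocks of a switch lie in $W$, then $S_l(X)=0$ by (7), and we take $e_l$ to be the sign of $C_l(X)$. Let $W_0$ consist of the residuals and the chosen blocks. It is locked, and we shall show that all its members have positive multipliers. By (6),

$$c=-\nu\nabla\tau+\sum_j\pi_j\nabla r_j+\sum_l\nabla Y_l^{e_l},\qquad \pi_j>0,\quad \tfrac12N\le\nu\le\tfrac32N. \tag{8}$$

Recall that $\nabla Y_l^{e_l}$ is the sum of the gradients of the constraints in $B_l^{e_l}$. By (3), exactly one of the following cases occurs.

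*Case 1: $W$ contains a bound on $\tau$.* No switch then has both blocks in $W$. Independence follows from $(*)$, and (8) gives the multipliers exactly. They are positive on $W_0$.

*Case 2: $W$ contains both blocks of exactly one switch $l$.* By (4) and (5),

$$\nabla Y_l^{-e_l}-\nabla Y_l^{e_l}=e_l\nabla\sigma_l=\beta\nabla\tau+\sum_j\beta_j\nabla r_j,$$

where $\beta$ and all the $\beta_j$ are positive. Thus $\nabla\tau$ lies in the span of the gradients from $W$. By $(*)$, this span has dimension $|W|$. Eliminating $\nabla\tau$ from (8) gives

$$c=\sum_j\Big(\pi_j+\frac{\nu\beta_j}{\beta}\Big)\nabla r_j+\sum_{l'}\nabla Y_{l'}^{e_{l'}}+\frac\nu\beta\big(\nabla Y_l^{e_l}-\nabla Y_l^{-e_l}\big).$$

Again the multipliers are positive on $W_0$.

*Case 3: $W$ contains no bound on $\tau$, and only one whole block of each switch.* By $(*)$, the gradients from $W$ are independent even after their first coordinates are deleted. These shortened vectors do not depend on $L$. By compactness there is a $\kappa>0$, independent of $L$, $W$ and $x$, with

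$$\Big\|\sum_{j\in W}\gamma_j\nabla g_j\Big\|\ge\kappa\|\gamma\|\quad\text{for all }\gamma.$$

The multipliers are the coefficients of the constraint gradients in (8), plus the least-squares coefficients $\gamma$ of $-\nu\nabla\tau$. Since $\|\nabla\tau\|=1/L$, we have $\|\gamma\|\le3N/(2\kappa L)$. On $W_0$, the coefficients in (8) have a positive lower bound which does not depend on $L$. The result follows when $L$ is large. □

We fix such an $L$.

## 6. Reduction to one polynomial inequality

Let $\Omega$ be a compact convex neighbourhood of the feasible set of CP on which $p_0\ge-\frac12$. From now on we replace the constraint function $r_0$ by $r_0/(1+p_0)$. This affects neither the feasible set nor the signs of the multipliers.

Every other constraint function has the form $A(x)-H(B(x))$, where $A$ and $B$ are affine and $H$ is a polynomial of even degree with $H''>0$. For a linear constraint we take $H(t)=t^2$ and $B=0$. Such a function is the minimum over $t\in\mathbb R$ of

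$$A(x)-H(t)-H'(t)(B(x)-t),$$

whose derivative in $t$ is $H''(t)(t-B(x))$. Similarly, $r_0/(1+p_0)$ is the minimum of $(1+p_0)t^2-2q_0t+1-p_0$.

Thus $g_j(x)=\min_t\zeta_j(x,t)$ on $\Omega$, where $\zeta_j$ is affine in $x$ and is a polynomial of even degree $d_j\le d+1$ in $t$. For $x\in\Omega$, it has a positive leading coefficient and just one critical point, at which its second derivative is positive.

**Lemma 5.** *For every $\eta>0$ there is a problem* SIP*, with polynomial data of degree at most $\sum_j(d_j+2)$, such that every problem in some neighbourhood of it has the following properties.*

(i) *It is separated, with $m$ intervals, and its cost vector is within $\eta$ of $c$.*

(ii) *Its feasible set is $\{x\in\Omega:\tilde g_j(x)\ge0\text{ for all }j\}$, where $\tilde g_j$ is within $\eta$ of $g_j$ in $C^1(\Omega)$.*

(iii) *The label $j$ is active exactly when $\tilde g_j(x)=0$, and then $a_j(x)$ is a positive multiple of $\nabla\tilde g_j(x)$.*

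**Proof.** Let $s_j=j/(m+1)$, $t_j=(s-s_j)/\varepsilon$ and $Q_j(t)=(1+t^2)^{1+d_j/2}$. Put $Q(s)=\prod_jQ_j(t_j)$, keep the cost vector $c$, and define

$$z(x,s)=Q(s)\sum_{j=1}^m\frac{\zeta_j(x,t_j)}{Q_j(t_j)}.$$

This is affine in $x$ and is a polynomial in $s$ of the required degree.

Choose $t^*$ so that, for all $j$ and all $x\in\Omega$, the critical point of $\zeta_j(x,\cdot)$ lies in $(-t^*,t^*)$, and $\zeta_j(x,t)>0$ for $|t|\ge t^*$. For small $\varepsilon$, the intervals $J_j=[s_j-\varepsilon t^*,s_j+\varepsilon t^*]$ are disjoint and lie in $(0,1)$. Outside their interiors we have $z(x,s)>0$ for all $x\in\Omega$.

On $J_j$ consider the rescaled slack

$$\tilde\zeta_j(x,t)=\frac{Q_j(t)}{Q(s_j+\varepsilon t)}\,z(x,s_j+\varepsilon t),\qquad|t|\le t^*.$$

Each quotient $\zeta_i/Q_i$ tends to zero at infinity, together with its derivatives. For $i\ne j$ it is evaluated here at $t+(s_j-s_i)/\varepsilon$. Hence, as $\varepsilon\to0$, the coefficients of the affine function $\tilde\zeta_j(\cdot,t)$ converge in $C^2[-t^*,t^*]$ to those of $\zeta_j(\cdot,t)$. Once a small $\varepsilon$ is fixed, both this approximation and the positivity outside the $J_j$ persist in a neighbourhood of the data.

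We finish with the usual local reduction (compare Hettich and Jongen [5]). When the approximation is close enough, $\tilde\zeta_j(x,\cdot)$ has just one critical point for each $x\in\Omega$. It is a minimum with positive second derivative, uniformly close to the minimizer of $\zeta_j(x,\cdot)$. Let $\tilde g_j(x)$ be the minimum value. Its gradient is $\nabla_x\tilde\zeta_j$ evaluated at the minimizer, so $\tilde g_j$ is $C^1$-close to $g_j$.

This proves the assertions for points of $\Omega$. Finally, the feasible set of SIP contains a fixed strictly feasible point of CP and misses the boundary of $\Omega$, provided the approximation is close enough. Being convex, it lies inside $\Omega$. □

The *optimality gap* of a feasible point is its cost minus the optimal value.

**Lemma 6.** *Let $\omega>0$. If $\eta$ is sufficiently small, every problem described in Lemma 5 has a vertex $\xi$ such that each state $(x,W)$ of each run from $\xi$ satisfies the following conditions.*

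(i) *$W$ is locked, and the vectors $a_j(x)$, $j\in W$, are independent.*

(ii) *$|\tau(x)-\tau(\bar x)|<\omega$ for some point $\bar x$ of the set $\mathcal F_W$ of* CP.

(iii) *If the optimality gap of $x$ is at most half that of $\xi$, then $\tau(x)-\tau(\xi)\ge\frac16$.*

**Proof.** Take any sequence of such problems with $\eta\to0$, and a state in each of them with a fixed locked working set $W$. Every limit point of these states lies in $\mathcal F_W$, and the gradients $\nabla\tilde g_j$ converge to the gradients $\nabla g_j$ there. The latter are independent by Lemma 4, so the multipliers with respect to $\nabla\tilde g_j$ also converge.

There are finitely many sets $W$. It follows that, for small $\eta$, both conclusions of Lemma 4 hold at every state with a locked working set. Moreover, every such state is within $o(1)$ of $\mathcal F_W$, uniformly as $\eta\to0$.

Consider the standard point with $\tau=-\frac12$. By (3), its active constraints are the residuals, one bound on $\tau$, and $2R+1$ constraints from each switch. These $n$ constraints form a locked set and have independent gradients. By the inverse function theorem, for small $\eta$ there is a vertex $\xi$, within $o(1)$ of this point, with the same active labels.

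A move enlarges the working set, and a pivot retains all labels with positive multipliers. So the working set stays locked throughout any run from $\xi$. This proves (i) and (ii).

For locked $W$, the objective of CP on $\mathcal F_W$ is the function $\Phi(\tau)=\max_eF_e$, evaluated on $\Gamma$. By (6), if $-\frac12\le\tau\le-\frac3{10}$ then

$$\Phi(-\tfrac12)-\Phi(\tau)\le\tfrac3{10}N,\qquad \Phi(\tau)-\Phi(\tfrac12)\ge\tfrac4{10}N.$$

Strictly feasible points are dense in the feasible set of CP. Hence, with the same additive constant in the objective, the optimal value of SIP is at most $\Phi(\frac12)+o(1)$. Halving the gap therefore requires $\tau(x)\ge-\frac3{10}-o(1)$. Since $\tau(\xi)=-\frac12+o(1)$, we obtain (iii). □

## 7. The degenerate case

It remains to choose the switches. In our first choice, a locked working set determines the position on $\Gamma$ almost exactly. Even a method which can jump anywhere on its working manifold then makes very little progress between pivots.

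**Theorem 7.** *For every $k\ge1$ there is a problem* SIP *with $n=O(k)$ variables and polynomial data of degree at most $9n$ for which the following holds. Every problem in some neighbourhood of it is separated, with at most $2n$ intervals, and has a compact feasible region. Each has a vertex from which every run makes at least $5^k/8-1$ pivots before the optimality gap is halved.*

**Proof.** Take $d=5$ and the $5(k+1)$ switches

$$(i,\ \varphi_i+j\pi/5),\qquad 0\le i\le k,\quad 0\le j\le4.$$

Switches of the same level have no common zero, and the $\varphi_i$ can be chosen successively so that (3) holds. We have

$$n=4k+2+5(k+1)(2R+1),\qquad m=n+5k+8\le\tfrac98n.$$

The degree in Lemma 5 is at most $8m\le9n$.

Let $W$ be locked, and let $\theta,\theta'$ be the parameters of two points of $\mathcal F_W$. The five switches of level $i$ divide the circle into ten equal arcs, and the inequalities (7) confine $(p_i,q_i)$ to one closed arc. Hence $d^i(\theta-\theta')$ is within $\pi/d$ of a multiple of $2\pi$. If $|d^i(\theta-\theta')|\le\pi$, this multiple is zero, and so $|d^{i+1}(\theta-\theta')|\le\pi$. Starting from $|\theta-\theta'|\le\pi/3$, induction gives

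$$|\theta-\theta'|\le\pi/5^{k+1}.$$

The same bound holds for the difference in $\tau=\sin\theta$.

Apply Lemma 6 with $2\omega=\pi/5^{k+1}$. In any stretch of a run which contains no pivot, the first working set remains active, so $\tau$ changes by at most $2\pi/5^{k+1}$. A pivot does not change $\tau$. A run which halves the gap after $P$ pivots therefore satisfies

$$(P+1)\,\frac{2\pi}{5^{k+1}}\ge\frac16,$$

and so $P+1\ge5^k/8$. □

For continuous runs one switch is enough, and we can let the degree grow.

**Theorem 8.** *Let $k\ge1$ and $d\ge5$, with $d\equiv1\pmod4$. There is a problem* SIP *with $n=4k+255$ variables and polynomial data of degree at most $D=4k(d+3)+1540$ for which the following holds. Every problem in some neighbourhood of it is separated and has a compact feasible region. Each has a vertex from which every continuous run makes at least $d^k/40-1$ pivots before the optimality gap is halved.*

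**Proof.** Take a single switch $(k,\varphi)$ satisfying (3). Then $n=4k+2+2R+1$. There are $4k$ constraints with $d_j=d+1$, $2R$ with $d_j=4$, and seven with $d_j=2$. This gives the stated degree.

For locked $W$, (7) confines the values of $\tau$ on $\mathcal F_W$ to finitely many disjoint closed intervals, each of length at most $\pi/d^k$. Choose $\omega\le\pi/(2d^k)$ so small that, for each $W$, the $\omega$-neighbourhoods of these intervals are disjoint, and apply Lemma 6.

Between pivots, a continuous run follows a path on which a fixed locked set is active. Every point of this path could itself be reached by a move, so Lemma 6(ii) applies along the whole path. Thus $\tau$ stays in one of the neighbourhoods, and changes by at most $2\pi/d^k$. As before, $P+1\ge d^k/(12\pi)$. □

For fixed $n$, this bound is $\Omega(D^{(n-255)/4})$. It applies in particular to every monotone edge path from the starting vertex which halves the gap. The quasi-polynomial bound on monotone paths therefore has no analogue in which the degree replaces the number of constraints.

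A locked set has more than $n/2$ members, so $\hat A$ is never square at any state of these runs. The algorithm of [1], started at $\xi$, thus uses only its degenerate procedure and purification. Theorem 7 applies to it whenever its restoration steps return to the working manifold.

Both bounds are of the right order in the exponent, in the following senses.

For Theorem 7, consider the run which repeatedly minimizes the cost over the feasible points where the working set is active, adds all active labels, and releases one label with a negative multiplier. The active vectors are independent, so the cost is stationary at each of these minimizers. If no multiplier is negative, the point is optimal. Otherwise the next minimum is strictly smaller, so no active set recurs. This run reaches an optimum within $2^m$ pivots. The argument applies to any separated problem with a compact feasible region, as long as the active vectors encountered are independent. Hence $2^{\Omega(n)}$ cannot be improved for such problems when $m=O(n)$.

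For Theorem 8, take any problem with polynomial data of degree $D$. A vertex whose active points are interior and have $z_{ss}>0$ gives $n!$ non-singular solutions of

$$z(x,s_i)=z_s(x,s_i)=0,\qquad 1\le i\le n.$$

These equations are affine in $x$ and have degrees at most $D$ and $D-1$ in $s_i$. Bézout's theorem on $\mathbb P^n\times(\mathbb P^1)^n$ (see [10]) bounds the number of isolated solutions by $(2D-1)^n$. So there are at most $(2eD/n)^n$ such vertices, and no strictly monotone edge path can visit more.

## 8. Discussion

In finite linear programming, a small perturbation removes degeneracy and leaves a short monotone path to the optimum. Theorems 7 and 8 show that both properties can fail together on open sets of semi-infinite problems. Openness also allows the polynomial data to be taken rational. The degenerate procedure of [1] cannot be made efficient in the worst case by a better pivot rule or line search, or by an exact restoration step. Theorem 1 shows that avoiding degenerate iterates does not suffice either, since the limit may be degenerate.

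The program CP may be of independent interest. It is an ordinary smooth convex program with a linear objective, on which gradient projection is confined to a curve with exponentially many turns, whichever negative multipliers it selects.

Some restrictions should be kept in mind. The lower bounds are in terms of $n$ and the degree, from a specified starting vertex. We have not estimated the bit length of the coefficients or the size of the neighbourhoods. Least-squares multipliers depend on the scaling of the variables, and we chose this scaling in Case 3 of Lemma 4. The choice is irrelevant for methods, such as that of [1], which release points only when the cost is stationary.

Finally, we prove nothing about methods which give up an active point while its multiplier is positive. On the examples of Theorem 7, any feasible method which halves the gap with subexponentially many releases from its working set must at some stage do exactly that.
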